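# Lexicographic Strategyproofness and Participation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When voters may express ties, random serial dictatorship (RSD) is anonymous, ex post efficient and strategyproof, and it rewards participation. Its probabilities, however, are #P-hard to compute. We ask which of its incentive properties a polynomial-time rule can keep. We present a polynomial-time rule that is anonymous, neutral and ex post efficient, satisfies very strong participation with respect to stochastic dominance (SD), and is strategyproof with respect to the downward lexicographic (DL) extension. With $n$ agents and $m$ alternatives, it is even strategyproof for expected utility maximizers whose utility, measured from the worst alternative, drops by a factor of at least $6n^2(1+\ln m)$ from each indifference class to the next. By contrast, the maximal recursive rule, which was proposed as a tractable substitute for RSD, is not weakly SD-strategyproof. For the upward lexicographic extension the answer is reversed: every anonymous, ex post efficient and strategyproof rule is #P-hard to compute and NP-hard to approximate multiplicatively.

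## 1. Introduction

A voting rule should give agents a reason to take part and a reason to vote sincerely. Randomized rules, known as *social decision schemes (SDSs)*, can do both while treating agents equally and avoiding Pareto dominated alternatives. When ties are allowed, the standard example is random serial dictatorship (RSD).

Drawing a winner from RSD is easy. But if the lottery describes how to divide time or money, we need the probabilities themselves, and these are #P-hard to compute [5]. This has prompted a search for tractable substitutes. Aziz [2] proposed the *maximal recursive rule (MR)* and later showed that it satisfies very strong SD-participation [3]. The *rank maximal equal contribution rule (RMEC)* has the same participation property [6].

Neither rule protects sincere voting. RMEC is known to violate weak SD-strategyproofness [6]. MR is stated in [2, 3] to satisfy this property, but we give a counterexample with four agents. This leaves, to our knowledge, no published polynomial-time SDS for weak orders that is anonymous, ex post efficient and weakly SD-strategyproof.

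We construct such a rule, with considerably stronger incentive properties. We also show that tractability depends on how agents compare lotteries. Agents who care first about their best alternatives can be kept truthful in polynomial time. Agents who care first about their worst alternatives cannot, unless every #P function is computable in polynomial time.

| | RSD | MR | RMEC | WMR |
|---|:-:|:-:|:-:|:-:|
| Ex post efficient | + | + | + | ⊕ |
| Very strong SD-participation | + | + | + | ⊕ |
| Weakly SD-strategyproof | + | ⊖ | − | ⊕ |
| DL-strategyproof | + | ⊖ | − | ⊕ |
| Polynomial time | #P-hard | + | + | ⊕ |

*Table 1. Four anonymous and neutral SDSs. WMR is the new rule. Circled entries are proved below.*

**Contributions.**

- We introduce the *weighted maximal recursive rule (WMR)*. It is anonymous, neutral, ex post efficient and computable in polynomial time, and it gives every group its proportional share (Theorem 2). It satisfies very strong SD-participation (Theorem 3).
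- We prove that WMR is DL-strategyproof. Utilities need not be lexicographic for this guarantee: a polynomial ratio between consecutive utility levels suffices (Theorem 4).
- We consider anonymous, ex post efficient and weakly SD-strategyproof SDSs under which no lie lowers the probability of the liar's worst class. Every such rule coincides with RSD on a large family of profiles (Theorem 5). It is therefore #P-hard to compute and NP-hard to approximate within a factor $2^{\delta n}$, for a constant $\delta>0$ (Theorem 6). In particular, the RSD probabilities in voting have no fully polynomial randomized approximation scheme (FPRAS) unless NP = RP. This answers a question stated in [6].

## 2. Related Work

Gibbard [14] characterized random dictatorships for strict preferences. For weak orders, Brandl et al. [8] showed that no anonymous and neutral SDS is SD-efficient and weakly SD-strategyproof when $n,m\ge4$. The ex post efficiency of WMR therefore cannot be raised to SD-efficiency. The participation notions we use are due to Brandl et al. [9]. Our starting point is the study by Aziz [3] of how they combine with efficiency, lexicographic preferences and computation.

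WMR borrows from several rules. Letting each agent fund the most popular of his favorite alternatives, and then recursing on disjoint sets, is the idea of MR [2]. For dichotomous preferences, the funding step is the conditional utilitarian rule [13, 4]. Equal shares also underlie RMEC [6]. The new ingredient is that, inside the recursion, the size of a share depends on the reports. Our weights resemble the inclusive values of nested logit models [16].

Lexicographic extensions were studied by Cho [12]. For strict preferences, rules other than random dictatorship that are lexicographically or weakly strategyproof appear in [11, 10]. Our quantitative notion is the partial strategyproofness of Mennle and Seuken [17], applied to voting with ties.

The closest antecedent of Theorem 5 that we know is due to Lederer [15]. For strict preferences, he shows that strategyproofness for utilities that nearly tie the two best alternatives keeps an ex post efficient rule from being much more decisive than random dictatorship.

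Aziz et al. [5] proved that RSD is #P-hard, and the counting argument in Theorem 6 is theirs. Saban and Sethuraman [18] proved hardness and inapproximability of RSD for assignment problems. Those results do not transfer to voting, where the alternatives are listed explicitly. Parametrized algorithms for RSD are given in [7].

## 3. Preliminaries

There is a set $N$ of $n$ agents and a set $A$ of $m$ alternatives. Agent $i$ reports a weak order $\succsim_i$, with indifference classes $E_i^1,E_i^2,\dots$ listed from best to worst. We write $\max_i(S)$ for his best alternatives in $S\subseteq A$. An SDS $f$ maps every profile $\succsim$, for every finite $N$ and $A$, to a lottery over $A$. The profile without agent $i$ is $\succsim_{-i}$. An SDS is *anonymous* if it is invariant under permuting agents, and *neutral* if it commutes with permuting alternatives.

A *lower set* of agent $i$ is a set $\{x: y\succ_i x\}$ with $y\in A$. We use three ways of comparing lotteries $p$ and $q$.

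- $p\succsim_i^{SD}q$ if $p(B)\le q(B)$ for every lower set $B$ of $i$.
- $p\succsim_i^{DL}q$ (*downward lexicographic*) if the best class on which $p$ and $q$ differ, if there is one, is more likely under $p$.
- $p\succsim_i^{UL}q$ (*upward lexicographic*) if the worst class on which $p$ and $q$ differ, if there is one, is less likely under $p$.

**Efficiency and fairness.** An SDS is *ex post efficient* if Pareto dominated alternatives always get probability zero. It satisfies *proportional share* if $\bigcup_{i\in K}E_i^1$ gets probability at least $|K|/n$ for every $K\subseteq N$.

**Participation.** An SDS satisfies *very strong SD-participation* if $f(\succsim)\succsim_i^{SD}f(\succsim_{-i})$ for every profile with $n\ge2$ and every $i$, with strict preference unless $f(\succsim_{-i})(E_i^1)=1$.

**Strategyproofness.** Let $p$ be the outcome when agent $i$ reports his true preferences, and $q$ the outcome when he alone reports something else. An SDS has each of the following properties if the stated condition holds for all such pairs.

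- *$\mathcal E$-strategyproofness*, for $\mathcal E\in\{SD,DL,UL\}$: $p\succsim_i^{\mathcal E}q$.
- *Weak SD-strategyproofness*: it is not the case that $q\succ_i^{SD}p$.
- *Last-class strategyproofness*: $p(B)\le q(B)$, where $B$ is the worst class of $\succsim_i$.
- *$r$-partial strategyproofness*, for $0<r\le 1$: $p$ gives at least as much expected utility as $q$ for every $r$-steep utility function $u$ representing $\succsim_i$.

Here $u$ is *$r$-steep* if
$$x\succ_i y\quad\Longrightarrow\quad u(y)-\min_A u\ \le\ r\,\bigl(u(x)-\min_A u\bigr).$$
For an agent with two classes, every utility function is $r$-steep.

SD-strategyproofness implies DL- and UL-strategyproofness, and each of these implies weak SD-strategyproofness. UL-strategyproofness also implies last-class strategyproofness.

**Fact 1.** *For every $r>0$, $r$-partial strategyproofness implies DL-strategyproofness.*

Indeed, give utility $\eta^l$ to class $E_i^l$. For small $\eta>0$ this function is $r$-steep, and if $q\succ_i^{DL}p$, then for small $\eta$ it ranks $q$ strictly above $p$.

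## 4. Social Decision Schemes

### 4.1. Random Serial Dictatorship

RSD orders the agents uniformly at random. Starting from $S=A$, each agent $i$ in turn replaces the working set $S$ by $\max_i(S)$. The winner is drawn uniformly from the final set. RSD is anonymous, ex post efficient and SD-strategyproof.

### 4.2. Maximal Recursive Rule

We follow the specification in [3]. To divide the probability held by a set $S$, MR gives each $x\in S$ the score $|\{i:x\in\max_i(S)\}|$. Each agent spreads a $1/n$ fraction of the probability evenly over the highest-scoring members of $\max_i(S)$. The rule then recurses on the inclusion-minimal non-empty intersections of the sets $\max_i(S)$.

**Theorem 1.** *MR is not weakly SD-strategyproof.*

*Proof.* Take the profile
$$1: a,b,c\qquad 2: a,c,b\qquad 3: a,c,b\qquad 4:\{b,c\},a.$$
The first round gives $3/4$ to $a$ and $1/4$ to $\{b,c\}$. Within $\{b,c\}$, only agent 1 funds $b$. The outcome is $\frac34a+\frac1{16}b+\frac3{16}c$.

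If agent 1 reports $\{a,b\},c$, the scores of $a,b,c$ become $3,2,1$. Agent 1 still funds $a$, and agent 4 now funds $b$. The outcome is $\frac34a+\frac14b$, which agent 1 strictly SD-prefers. ∎

Agent 1 redirects another agent's share at no cost to himself. The next rule makes such moves costly.

### 4.3. Weighted Maximal Recursive Rule

Let $H_c=1+\frac12+\dots+\frac1c$ and $H=H_m$. For $1\le\sigma\le n$ and $1\le c\le m$, put
$$\Phi(\sigma,c)=(n+\sigma)H+H_c .$$

We define a lottery $G(S)$ on every non-empty $S\subseteq A$. If all agents are indifferent on $S$, then $G(S)$ is uniform. Otherwise we proceed as follows.

1. Let $T_j=\max_j(S)$. The *supporters* of $x\in S$ are the agents $j$ with $x\in T_j$. Partition $S$ into *cells* of alternatives with the same supporters. The *score* of a cell is its number of supporters.
2. For each agent $j$, let $\sigma_j$ be the highest score of a cell inside $T_j$. Let $\mathcal M_j$ be the set of cells inside $T_j$ with that score, and let $c_j=|\mathcal M_j|$.
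3. Give agent $j$ the weight $w_j=\Phi(\sigma_j,c_j)$. With $W=\sum_jw_j$, set
$$G(S)=\sum_{j\in N}\frac{w_j}{W}\cdot\frac1{c_j}\sum_{X\in\mathcal M_j}G(X).\tag{1}$$

Some $T_j$ differs from $S$, so all cells are proper subsets of $S$ and the recursion ends. The rule is
$$\mathit{WMR}(\succsim)=\frac1n\sum_{j\in N}G(E_j^1).\tag{2}$$

**Example 1.** In the profile of Theorem 1 we have $H=11/6$. On $S=\{b,c\}$, agent 1 funds $b$ with weight $\Phi(2,1)=12$. Each other agent funds $c$ with weight $\Phi(3,1)=83/6$. So $G(S)=\frac{24}{107}b+\frac{83}{107}c$, and WMR returns $\frac34a+\frac14G(S)$.

The weights serve the following purpose. An agent who attracts another agent's share to a second-rate alternative also enlarges that share, and so dilutes his own. The next lemma lists the properties we need.

**Lemma 1.** *Whenever the arguments are in range:*

1. $(n+1)H\le\Phi(\sigma,c)\le(2n+1)H$;
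2. $\Phi(\sigma+1,c')\ge\Phi(\sigma,c)+1$;
3. $\Phi(\sigma,c+d)\ge\Phi(\sigma,c)+d/(c+d)$ *for* $d\ge0$;
4. $\Phi(\sigma,c)/c$ *is decreasing in* $c$.

*Proof.* Parts 1 and 2 follow from $1\le H_c\le H$. For part 3, $H_{c+d}-H_c$ is a sum of $d$ terms, each at least $1/(c+d)$. For part 4, both $(n+\sigma)H/c$ and the average $H_c/c$ decrease in $c$. ∎

**Theorem 2.** *WMR is anonymous, neutral and ex post efficient, and satisfies proportional share. Its probabilities are rational and can be computed exactly in polynomial time.*

*Proof.* Anonymity and neutrality are clear from the definition. Proportional share follows from (2).

Call $S$ *closed* if, whenever $x\in S$ and $y\succsim_ix$ for all $i$, also $y\in S$. Each $E_j^1$ is closed. Let $S$ be closed, let $x\in X\in\mathcal M_j$, and let $y\succsim_ix$ for all $i$. Then $y\in S$, and every supporter of $x$, including $j$, supports $y$. As $X$ has the highest score inside $T_j$, the two alternatives have the same supporters. So $y\in X$, and $X$ is closed. The recursion therefore ends in closed sets on which everyone is indifferent. All members of such a set are Pareto optimal.

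To compute $G(S)$, we collect the coefficients in (1) and recurse once on each cell that occurs. The cells are disjoint proper subsets of $S$, so the recursion has at most $m$ levels, each with at most $m$ sets. The coefficients are rationals of polynomial length, and every probability in $G(S)$ is a product of at most $m$ such rationals. ∎

## 5. Incentives in the Weighted Maximal Recursive Rule

We first describe how one agent affects one step of the recursion. Fix $S$ and an agent $i$. *Base cells* and *base scores* are the cells and scores determined by the agents other than $i$. For $j\ne i$, let $\rho_j$ be the highest base score inside $T_j$. Let $\mathcal A_j$ and $\mathcal B_j$ be the sets of base cells inside $T_j$ with base scores $\rho_j$ and $\rho_j-1$, respectively.

**Lemma 2.** *Let $T$ be the set of best alternatives in $S$ according to the report of $i$, and let $j\neq i$.*

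1. *If $T$ meets a member of $\mathcal A_j$, then $\sigma_j=\rho_j+1$, and $\mathcal M_j$ consists of the non-empty sets $X\cap T$ with $X\in\mathcal A_j$.*
2. *Otherwise $\sigma_j=\rho_j$, and $\mathcal M_j$ consists of the members of $\mathcal A_j$ and the non-empty sets $X\cap T$ with $X\in\mathcal B_j$.*
3. *$\mathcal M_i$ consists of the sets $X\cap T$, where $X$ has the highest base score among the base cells that meet $T$. That base score is $\sigma_i-1$.*

*Proof.* The report splits each base cell $X$ into $X\cap T$, whose score rises by one, and $X\setminus T$, whose score is unchanged. All three statements follow. ∎

Call $S$ *trivial for $i$* if $i$ is indifferent on $S$, or if all other agents are. In either case, when $i$ votes truthfully, $G(S)$ is supported on $\max_i(S)$.

### 5.1. Participation

**Theorem 3.** *For $n\ge2$, every agent $i$ and every lower set $B$ of $i$,*
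$$\mathit{WMR}(\succsim)(B)\le\Bigl(1-\frac1n\Bigr)\mathit{WMR}(\succsim_{-i})(B).$$
*In particular, WMR satisfies very strong SD-participation.*

*Proof.* A superscript $-$ marks quantities computed for $\succsim_{-i}$. We show by induction on $|S|$ that
$$G(S)(B)\le G^-(S)(B).\tag{3}$$
Let $T=\max_i(S)$. If $B$ meets $T$, then $S\subseteq B$ and both sides equal one. So assume $B\cap T=\emptyset$. If $S$ is trivial for $i$, the left side is zero. Otherwise both lotteries are given by (1), with $n$ and $n-1$ agents respectively. Let $\mu(X)$ and $\mu^-(X)$ be the total coefficients of a cell $X$ in the two formulas.

For $j\ne i$ we have $\mathcal M_j^-=\mathcal A_j$ and
$$w_j^-=(n-1+\rho_j)H+H_{|\mathcal A_j|}\in[nH,\,2nH].$$
Lemmas 1 and 2 give $w_j\ge w_j^-+H$ and $w_i\ge(n+1)H$. Hence
$$W\ge W^-+2nH\ge(1+1/n)\,W^-.$$

Now let $X\in\mathcal M_j$ be disjoint from $T$. By Lemma 2, we have $j\ne i$, $X\in\mathcal A_j$, $\sigma_j=\rho_j$ and $c_j\ge|\mathcal A_j|$. By Lemma 1(4),
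$$\frac{w_j}{c_j}\le\frac{w_j^-+H}{|\mathcal A_j|}\le\Bigl(1+\frac1n\Bigr)\frac{w_j^-}{|\mathcal A_j|}.$$
Dividing by $W$ and summing over these $j$ gives $\mu(X)\le\mu^-(X)$. The remaining cells lie inside $T$ and contribute nothing to $B$. The induction hypothesis, applied to the cells disjoint from $T$, now yields (3).

In (2), the term of agent $i$ gives $B$ probability zero. Applying (3) to the other $n-1$ terms proves the inequality. Strictness follows by taking $B=A\setminus E_i^1$. ∎

### 5.2. Strategyproofness

**Theorem 4.** *WMR is $r$-partially strategyproof for $r=1/(6n^2H_m)$. In particular, it is DL-strategyproof and weakly SD-strategyproof.*

*Proof.* Fix an agent $i$, an $r$-steep utility function $u$ for his true preferences, and a misreport. Let $V(S)$ and $V'(S)$ be his expected utilities from $G(S)$ under the true and the false report. In (2), his own term gives him maximal utility when he is truthful, and the sets $E_j^1$ for $j\ne i$ do not depend on his report. So it suffices to prove $V'(S)\le V(S)$ for all $S$.

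We use induction on $|S|$. The claim is clear if $S$ is trivial for $i$. Otherwise (1) applies under both reports. Primes mark quantities under the false report. Let $T$ and $T'$ be his true and reported sets of best alternatives in $S$. Rescale $u$ so that $\min_Au=0$ and $u=1$ on $T$. Then every non-empty $X\subseteq S$ satisfies
$$0\le V(X)\le1,\qquad V(X)=1\ \text{ if }X\subseteq T,\qquad V(X)\le r\ \text{ if }X\cap T=\emptyset .$$

Let $v=V(S)$. Let $v_j$ and $v_j'$ be the averages of the *truthful* values $V(X)$ over $X\in\mathcal M_j$ and over $X\in\mathcal M_j'$. By (1) and the induction hypothesis,
$$\sum_jw_j(v_j-v)=0\qquad\text{and}\qquad W'\,\bigl(V'(S)-v\bigr)\le\sum_jw_j'(v_j'-v).$$
It is therefore enough to show, for every $j\in N$, that
$$w_j'(v_j'-v)\le w_j(v_j-v).\tag{4}$$

Since $v_i=1$, Lemma 1(1) gives $v\ge w_i/W\ge1/(2n)$. Put $\varepsilon=r/v$. Then, for all $\sigma$ and $c$,
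$$\varepsilon\,\Phi(\sigma,c)\le2nr(2n+1)H\le1.\tag{5}$$
In particular $r\le v$.

*Case 1: $j=i$, or $T$ meets a member of $\mathcal A_j$.* Here $v_j=1$, so the right side of (4) is $w_j(1-v)\ge0$. If $w_j'\le w_j$, then (4) follows from $v_j'\le1$. Otherwise Lemma 1 leaves two possibilities.

- $\sigma_j'>\sigma_j$. By Lemma 2, this requires $j=i$, and no member of $\mathcal M_i'$ meets $T$. So $v_j'\le r\le v$, and (4) holds.
- $\sigma_j'=\sigma_j$ and $c_j'>c_j$. By Lemma 2, at most $c_j$ members of $\mathcal M_j'$ meet $T$. The others have value at most $r\le v$. By Lemma 1(4),
$$w_j'(v_j'-v)\le\frac{w_j'}{c_j'}\,c_j(1-v)\le w_j(1-v).$$

*Case 2: $j\ne i$, and $T'$ meets a member of $\mathcal A_j$ but $T$ does not.* All members of $\mathcal M_j'$ are disjoint from $T$, so $v_j'\le r=\varepsilon v$. Also $\sigma_j'=\sigma_j+1$, so $w_j'\ge w_j+1$. By (5),
$$w_j'(v_j'-v)\le-v\,(w_j'-\varepsilon w_j')\le-v\,(w_j'-1)\le-v\,w_j\le w_j(v_j-v).$$

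*Case 3: $j\ne i$, and neither $T$ nor $T'$ meets a member of $\mathcal A_j$.* Now $\sigma_j=\sigma_j'=\rho_j$. Write $\phi(c)=\Phi(\rho_j,c)$ and $\psi(c)=\phi(c)/c$. Let $a=|\mathcal A_j|\ge1$, and let $b$ be the number of members of $\mathcal B_j$ that meet $T$.

Besides the members of $\mathcal A_j$, the family $\mathcal M_j'$ contains some number $g\le b$ of cells that meet $T$ and some number $d$ of cells that do not. Put $c_0=a+g$ and $c'=c_0+d$. Let $\beta$ be the average of $v-V(X)$ over $X\in\mathcal A_j$, so that $0\le\beta\le v$. Then
$$\begin{aligned}
w_j(v_j-v)&=\psi(a+b)\,\bigl[\,b(1-v)-a\beta\,\bigr],\\
w_j'(v_j'-v)&\le\psi(c')\,\bigl[\,g(1-v)-a\beta-d(v-r)\,\bigr].
\end{aligned}$$

We compare the positive and the negative terms separately. The function $\psi$ is decreasing, and $t\mapsto\phi(a+t)\,t/(a+t)$ is increasing. Hence
$$g\,\psi(c')\le g\,\psi(a+g)\le b\,\psi(a+b),$$
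which handles the positive terms. For the negative terms, we have $v-r\ge(1-\varepsilon)\beta$ and $a\le c_0$. So
$$a\beta+d(v-r)\ \ge\ \frac{a\beta}{c_0}\bigl(c_0+(1-\varepsilon)d\bigr)=\frac{a\beta}{c_0}\,(c'-\varepsilon d).$$
By (5) and Lemma 1(3),
$$\psi(c')\,(c'-\varepsilon d)=\phi(c')-\varepsilon\phi(c')\frac d{c'}\ \ge\ \phi(c')-\frac d{c'}\ \ge\ \phi(c_0).$$
Combining the last two displays,
$$\psi(c')\bigl[a\beta+d(v-r)\bigr]\ge a\beta\,\psi(c_0)\ge a\beta\,\psi(a+b).$$
This proves (4) and completes the induction. The remaining claims follow from Fact 1. ∎

## 6. Intractability for Upward Lexicographic Preferences

We now show that protecting an agent's worst class forces a rule to reproduce RSD on hard instances. Neither neutrality nor participation is assumed in this section.

Given a profile, let $F$ be the set of agents who have a unique best alternative. Let $C=\bigcap_{i\notin F}E_i^1$, with $C=A$ if $F=N$. A weak order is *decisive* if its first class that meets $C$ and all earlier classes are singletons. The member of $C$ in that class is its *$C$-favorite*. The profile is *anchored* if $F\ne\emptyset$, $|C|\ge3$, and every agent in $F$ has a decisive order.

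RSD has a simple form on anchored profiles. The agents who precede the first member of $F$ reduce the working set to the intersection of their first classes, which contains $C$. That member of $F$ then picks the winner. He picks either his $C$-favorite or a better alternative outside $C$.

**Theorem 5.** *Let $f$ be anonymous, ex post efficient, weakly SD-strategyproof and last-class strategyproof. Then $f$ equals RSD on every anchored profile.*

*Proof.* We use induction on $|N\setminus F|$. Fix $F$ and the reports of the agents outside $F$, and let $k=|F|$. We prove the claim for all decisive reports of the agents in $F$. When a group changes its reports, its members do so one at a time.

*Step 1: $f$ equals RSD outside $C$.* If $F=N$, there is nothing to prove. Otherwise take $i\notin F$ and $x\notin E_i^1$. If $i$ switches to a strict order, he joins $F$, the set $C$ can only grow, and the profile stays anchored. By induction, $f$ then equals RSD.

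Suppose the strict order either ranks $x$ last or refines $\succsim_i$. Then the switch does not change the RSD probability of $x$. Indeed, if $i$ comes after a member of $F$, he has no effect. If he precedes all of $F$, then $x$ loses under both reports.

Last-class strategyproofness, applied to an order with $x$ last, now gives
$$f(\succsim)(x)\ge \mathit{RSD}(\succsim)(x)\qquad\text{for all }x\notin E_i^1.$$
By reporting a strict refinement, $i$ obtains exactly $\mathit{RSD}(\succsim)(x)$ for all these $x$. If one of the inequalities were strict, this would be a strict SD-improvement for him. So all are equalities. Every alternative outside $C$ is covered by some $i\notin F$.

*Step 2: contests between three blocks.* Partition $A$ into three blocks, each of which meets $C$. In this step, the agents in $F$ report orders whose classes are the blocks. If they all rank block $X$ above block $Y$, then a member of $X\cap C$ Pareto dominates every member of $Y$. So $Y$ has probability zero.

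Let $X,Y,Z$ be the blocks in any order. Suppose $s$ agents of $F$ report $X,Y,Z$, and each of the others reports $Y,X,Z$ or $Y,Z,X$. Then $Z$ has probability zero. By weak SD-strategyproofness, a switch between the last two reports cannot change the probability of $X$. By anonymity, this probability depends only on $s$. Call it $\varphi_{XY}(s)$. We have
$$\varphi_{XY}(0)=0,\qquad\varphi_{XY}(k)=1,\qquad\varphi_{XY}(s)+\varphi_{YX}(k-s)=1.$$

Now let $p$ be the outcome when three groups, of sizes $s_1+s_2+s_3=k$, report
$$X,Y,Z\qquad\qquad Y,Z,X\qquad\qquad Z,X,Y.$$
We apply last-class strategyproofness twice. If the third group adopts the second report, the probability of $X$ does not rise, and it ends at $\varphi_{XY}(s_1)$. If the second group adopts the third report, the probability of $X$ does not fall, and it ends at $1-\varphi_{ZX}(k-s_1)=\varphi_{XZ}(s_1)$. Thus
$$\varphi_{XY}(s_1)\le p(X)\le\varphi_{XZ}(s_1).$$

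The names of the blocks were arbitrary, so $\varphi_{XY}=\varphi_{XZ}$. Call this function $\varphi_X$. The same argument applies to $Y$ and $Z$, and gives
$$\varphi_X(s_1)+\varphi_Y(s_2)+\varphi_Z(s_3)=1.$$
Comparing the sizes $(s+1,0,k-s-1)$ and $(s,1,k-s-1)$ shows that $\varphi_X(s+1)-\varphi_X(s)=\varphi_Y(1)$ for all $s<k$. Hence $\varphi_X(s)=s/k$.

We use this for the blocks $\{x\}$, $\{y\}$ and $Z=A\setminus\{x,y\}$, where $x,y\in C$ are distinct:

> $(*)$ If $t$ agents of $F$ report $y,Z,x$, then $y$ has probability at least $t/k$, whatever the rest of $F$ reports. If the rest reports $x,y,Z$, the outcome is $(1-\frac tk)x+\frac tky$.

For the first statement, let the rest of $F$ switch to $Z,x,y$. The probability of $y$ does not rise, and it ends at $t/k$. The second statement is the value of $\varphi_{\{x\}}(k-t)$.

*Step 3: $f$ equals RSD on $C$.* Return to an anchored profile. Fix distinct $x,y\in C$ and let $Z=A\setminus\{x,y\}$. Let $J$ be the set of agents in $F$ whose $C$-favorite is $x$, and let $t=k-|J|$.

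Suppose first that all agents in $F\setminus J$ report $y,Z,x$. We claim that $f$ gives $C\setminus\{x\}$ probability $t/k$. We use induction on the number of agents in $J$ whose report is not $x,y,Z$. If there are none, the claim is part of $(*)$.

Otherwise let $j$ be such an agent, and let $B\supseteq C\setminus\{x\}$ be the set of alternatives he ranks below $x$. Consider three outcomes:

- $p$, under his current report;
- $p'$, when he merges $B$ into one last class;
- $p''$, when he reports $x,y,Z$.

All three profiles are anchored. Under RSD, agent $j$ makes the same picks in the first two, and he never picks from $B$ in any of them. By Step 1, $p$ and $p'$ agree outside $C$, and $p'$ and $p''$ agree on $B\setminus C$. Last-class strategyproofness gives $p'(B)\le p''(B)$. Together with the inner induction hypothesis, this yields
$$p'(C\setminus\{x\})\le p''(C\setminus\{x\})=t/k.$$
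By $(*)$, it follows that $p'(y)=t/k$ and that $p'$ vanishes on $C\setminus\{x,y\}$. Also by $(*)$, $p(y)\ge t/k$. So if $p\ne p'$, then $p'$ arises from $p$ by moving probability from $C\setminus\{x\}$ to $x$. That would be a strict SD-improvement for $j$. Hence $p=p'$, which proves the claim.

RSD also gives $C\setminus\{x\}$ probability $t/k$ at such a profile. By Step 1, the two rules therefore agree on $x$.

For general decisive reports, let the agents in $F\setminus J$ switch to $y,Z,x$. This does not raise the probability of $x$ under $f$, and it does not change it under RSD. So $f(\succsim)(x)\ge \mathit{RSD}(\succsim)(x)$ for every $x\in C$. Both lotteries have total mass one and agree outside $C$, so they are equal. ∎

We use two standard results. First, counting the vertex covers of a graph is #P-hard [19]. Second, there is a constant $\gamma>0$ for which the following problem is NP-hard: given a graph on $\nu$ vertices and an integer $t\le(1-\gamma)\nu$, distinguish the case that some vertex cover has size $t$ from the case that all have size at least $t+\gamma\nu$. This follows from the PCP theorem [1] by the usual reduction from 3SAT.

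**Theorem 6.** *Let $f$ be anonymous, ex post efficient, weakly SD-strategyproof and last-class strategyproof. Computing the probability that $f$ gives to a specified alternative is #P-hard under Turing reductions. For an absolute constant $\delta>0$, approximating it within a factor $2^{\delta n}$ is NP-hard.*

*Proof.* Take a graph on $\nu$ vertices and an integer $k\ge1$. The alternatives are the edges and three further elements $z_1,z_2,z_3$. Each vertex is an agent who ranks his incident edges in a last class and everything else in his first class. Another $k$ agents share a strict order that ends in $z_1,z_2,z_3$.

This profile is anchored, with $C=\{z_1,z_2,z_3\}$. Let $P_k$ be the probability that $f$ gives to $z_1$. By Theorem 5, $P_k$ is the probability that, in a random order of the agents, the vertices preceding all $k$ strict agents form a vertex cover.

*Exact computation.* Following [5], let $N_t$ be the number of vertex covers of size $t$. Then
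$$\frac{(\nu+k)!}{k}\,P_k=\sum_{t=0}^{\nu}t!\,N_t\,(\nu-t+k-1)!\,.$$
For $k=1,\dots,\nu+1$, this is a linear system in the unknowns $t!\,N_t$. Up to the order of its columns, its matrix is $\bigl((i+j)!\bigr)_{0\le i,j\le\nu}$. This is the Gram matrix of $1,\xi,\dots,\xi^\nu$ for the measure $e^{-\xi}d\xi$ on $[0,\infty)$, so it is nonsingular. All $N_t$ can thus be recovered in polynomial time.

*Approximation.* A fixed set of $t$ vertices precedes all strict agents with probability $\binom{k+t}{t}^{-1}$. So if there is a cover of size $t$, then $P_k\ge\binom{k+t}{t}^{-1}$. If all covers have size at least $t'=t+\lceil\gamma\nu\rceil\le\nu$, a union bound gives $P_k\le2^\nu\binom{k+t'}{t'}^{-1}$.

Choose $k=K\nu$ with $K=\lceil2^{2/\gamma}\rceil$. Then
$$\binom{k+t'}{t'}\Big/\binom{k+t}{t}=\prod_{l=t+1}^{t'}\frac{k+l}{l}\ge K^{\gamma\nu}\ge4^\nu .$$
The two bounds on $P_k$ therefore differ by a factor of at least $2^\nu$. Since $n=(K+1)\nu$, an approximation within $2^{\delta n}$ separates the two cases for $\delta=1/(3K+3)$. ∎

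**Corollary 1.** *Every anonymous, ex post efficient and UL-strategyproof SDS is #P-hard to compute, and its probabilities have no FPRAS unless NP = RP. In particular, this holds for RSD.*

## 7. Conclusions

The two lexicographic extensions are mirror images of each other, but for anonymous and ex post efficient rules their computational consequences are opposite. DL-strategyproofness can be achieved in polynomial time, together with neutrality, proportional share and very strong SD-participation. UL-strategyproofness forces a rule to share the intractability of RSD.

Our positive result covers expected utility maximizers only when their utilities fall off steeply, and the ratio we require grows with the electorate. We do not know whether this growth is necessary. Is there a polynomial-time, anonymous and ex post efficient SDS that is $r$-partially strategyproof for a constant $r>0$?
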